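# Choosing the sieve in the bivariate current status model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator (MLE) for bivariate current status data is expensive to compute. Groeneboom [6] proposed to let it put mass only on a set of points chosen beforehand, and used about $n^{2/3}$ randomly scattered points in his simulations. We ask which set is best.

For a smooth positive density, and observation times away from the boundary of its support, we show that the best Hellinger rate over all such sieves is exactly $n^{-1/3}(\log n)^{1/6}$. It is attained by an explicit permutation design with order $(n\log n)^{1/3}$ points. The lower bound holds for every sieve, of any size, at every fixed distribution.

We also find the exact rate on $m$ independent uniform points, for all $m\to\infty$ with $m\le n$. The best choice of $m$ gives $n^{-1/3}(\log n)^{1/3}$, whereas $m=n^{2/3}$ gives $n^{-1/3}(\log n)^{1/2}$.

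## 1. Introduction

In the bivariate current status model a hidden vector $(X,Y)$, with distribution function $F_0$ on $[0,1]^2$, is inspected at an independent random point $T=(T_1,T_2)$. One observes
$$O=\left(T,\,1_{\{X\le T_1\}},\,1_{\{Y\le T_2\}}\right),$$
and so learns which quadrant $Q=Q(O)$ with corner $T$ contains $(X,Y)$. Let $P$ be the law of $O$ and $\mathbb P_n$ the empirical measure of $n$ independent copies. We use the same letter for a distribution function and its measure.

A *sieve* is a set $S\subset[0,1]^2$ that contains the four vertices and is chosen independently of the data. The sieved MLE $\hat F_S$ is any maximizer of $\mathbb P_n\log F(Q)$ over the set $\mathcal F(S)$ of distributions on $S$. It satisfies the Fenchel condition
$$\mathbb P_n\frac{F(Q)}{\hat F_S(Q)}\le1,\qquad F\in\mathcal F(S).\tag{1.1}$$

The unrestricted MLE is usually computed on the maximal intersection rectangles [13], of which there are very many. The sieve was proposed in [6] as a way around this, with the comment that such choices ought to be settled by theory. We ask how accurate the sieved MLE can be made by the choice of $S$, and whether scattering the points at random is a good choice.

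We measure the error by the Hellinger distance $h(F,F_0)$ between the laws of $O$, and assume throughout:

**(C)** $F_0$ has a density $f_0$ with values in $[1/M,M]$ on the unit square. The density of $T$ has values in $[1/M,M]$ on a closed rectangle $W\subset(0,1)^2$ and vanishes elsewhere.

The answers are as follows. The first line needs some smoothness of $f_0$, and no sieve improves on it.

| Sieve | Order of the number of points | Exact order of $h(\hat F_S,F_0)$ |
|---|---|---|
| Halton–Zaremba set | $(n\log n)^{1/3}$ | $n^{-1/3}(\log n)^{1/6}$ |
| Random, of the best size | $n^{1/3}(\log n)^{2/3}$ | $n^{-1/3}(\log n)^{1/3}$ |
| Random, of the size used in [6] | $n^{2/3}$ | $n^{-1/3}(\log n)^{1/2}$ |

The closest earlier work gives upper bounds for related estimators. Gao and Wellner [5] obtain $n^{-1/3}\log n$ for the unrestricted MLE, with observation times on the whole square, and Wu and Zhang [19] obtain rates up to $n^{-1/4}$ on a spline sieve. Fang, Guntuboyina and Sen [4] treat the analogous regression problem up to logarithmic factors, and Song [17] proves a local minimax lower bound of order $n^{-1/3}$.

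Roth's theorem [16] says that $m$ points cannot approximate the uniform distribution function better than $\sqrt{\log m}/m$ in $L^2$. Balancing this against $\sqrt{m/n}$ suggests the exponent $1/6$. It does not prove it, because on a large sieve the positivity constraints make the random error far smaller than $\sqrt{m/n}$. We use Roth's method differently, to show that any sieve which approximates $F_0$ well also carries a perturbation that correlates strongly with the noise.

Section 2 contains general inequalities. Section 3 finds the best rate over all sieves, and Section 4 treats the random sieve. Three auxiliary lemmas are proved in the Appendix.

## 2. The MLE on a sieve

Put $L=\log n$. The constants in $\lesssim$ and $\asymp$, and those denoted by $c$ and $C$, depend only on $M$ and $W$. The norm of $L^2(P)$ is $\|\cdot\|$. For a point $z$, a signed measure $\nu$ and a distribution $F$, define
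$$q_z(O)=\frac{1_{\{z\in Q\}}}{F_0(Q)},\qquad q_\nu=\int q_z\,d\nu(z),\qquad u_F=q_F-1 .$$
By (C), $F_0(Q)\ge c$. Hence $Pq_z=1$, $Pu_F=0$, $-1\le u_F\le C$, and
$$h(F,F_0)\asymp\|u_F\|\gtrsim\|F-F_0\|_{L^2(W)} .$$
We write $\hat u$ for $u_{\hat F_S}$.

Let $H$ be the Hilbert space of functions $\varphi$ on the square with $\varphi,\partial_1\varphi,\partial_2\varphi,\partial_1\partial_2\varphi\in L^2$. Its elements are continuous, and $\|\varphi_1\varphi_2\|_H\lesssim\|\varphi_1\|_H\|\varphi_2\|_H$. In the orthonormal cosine basis $(e_k)$, $k\in\mathbb N_0^2$, the dual norm is
$$\|\nu\|_*^2=\sum_k\sigma_k^2\Big(\int e_k\,d\nu\Big)^2,\qquad \sigma_k^{-2}=(1+\pi^2k_1^2)(1+\pi^2k_2^2).$$
We use four elementary facts.

- $\|q_\nu\|\lesssim\|\nu\|_*$, because $z\mapsto P(q_zb)$ has $H$-norm $\lesssim\|b\|$.
- If $\|F-F_0\|_*$ is small enough, then $u_F\ge-1/2$. To see this, integrate a smooth minorant of $1_Q$.
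- If $\mu\ge0$ and $\|\mu-F\|_*\le\eta\le1/2$, then the mass of $\mu$ is within $\eta$ of $1$, and the normalized measure is within $C\eta$ of $F$.
- If $\varphi\in H$ vanishes outside $W$, then
$$\int\varphi\,d(F-F_0)=\int_W(\partial_1\partial_2\varphi)\,(F-F_0).\tag{2.1}$$

Let $\Lambda_N$ index the $N$ largest $\sigma_k$. Counting lattice points under a hyperbola gives
$$\sum_{k\notin\Lambda_N}\sigma_k^2\lesssim\frac{\log^2(N+2)}{N+1},\qquad\sum_{k\in\Lambda_N}\sigma_k\lesssim\log^2(N+2).\tag{2.2}$$
For a function $v$ of $O$, the product $vF_0(Q)$ consists of four functions on $W$, one for each type of quadrant. Project each onto the cosine basis functions of $W$ indexed by $\Lambda_N$, and divide by $F_0(Q)$ again. This defines uniformly bounded projections $\Pi_N$ on $L^2(P)$, of rank $4N$. On their range, $\|v\|_\infty\lesssim\sqrt N\|v\|$. The indicator of a rectangle has cosine coefficients $O(\sigma_k)$, so for all $z$ and $N\ge2$,
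$$\|q_z-\Pi_Nq_z\|\lesssim N^{-1/2}\log N,\qquad\|\Pi_Nq_z\|_\infty\lesssim\log^2N.\tag{2.3}$$

For a sieve size $m\ge1$, put
$$m_n=n^{1/3}L^{2/3},\qquad s=\log(2+m/m_n),\qquad\rho=(L/n)^{1/3}s^{1/6}.\tag{2.4}$$
The following bound is proved in the Appendix.

**Lemma 2.1.** *Let $|S|\le m+4$ and $m\le n^3$. Let $\Phi$ be Lipschitz on the range of the $u_F$, with $\Phi(0)=0$. Then*
$$E\sup_{F\in\mathcal F(S),\,\|u_F\|\le\delta}|(\mathbb P_n-P)\Phi(u_F)|\lesssim\operatorname{Lip}(\Phi)\cdot\begin{cases}\delta\sqrt{m/n},&\delta>0,\\ \rho^{3/2}\delta^{1/2}+\rho\delta,&\delta\ge n^{-1/3}.\end{cases}$$
*The second bound also holds for the class of all distributions, with $\rho=n^{-1/3}L^{1/2}$.*

**Lemma 2.2.** *If, in addition, some $F_*\in\mathcal F(S)$ has $\|F_*-F_0\|_*\le\eta_n\to0$, then*
$$\|\hat u\|=O_p\big(\eta_n+\min\{\rho,\sqrt{m/n}\}\big).$$

*Proof.* Let $t_n$ be the claimed rate and $u_*=u_{F_*}$. Choose $c$ such that $\Phi(u)=u-cu^2\ge\log(1+u)$ on $[-1,C]$. Since $u_*\ge-1/2$ for large $n$,
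$$\mathbb P_n\Phi(\hat u)\ge\mathbb P_n\log(1+u_*)\ge\mathbb P_n(u_*-u_*^2)\ge-O_p(t_n^2).$$
On the other hand, $P\Phi(u_F)=-c\|u_F\|^2$. By Lemma 2.1, the probability that $\mathbb P_n\Phi(u_F)\ge-c4^jt_n^2/2$ for some $F\in\mathcal F(S)$ with $2^jt_n\le\|u_F\|\le2^{j+1}t_n$ is $O(2^{-j})$. Sum over large $j$. ∎

Our lower bounds compare the noise that can be fitted near $F_0$ with the noise that can be fitted further away, an idea used for least squares by Chatterjee [3]. We make the comparison through (1.1).

**Lemma 2.3.** *For every sieve $S$ and every $F\in\mathcal F(S)$, possibly depending on the data,*
$$\mathbb P_nu_F\le\mathbb P_n\hat u+C\,\mathbb P_n\big(\hat u^2+|\hat u||u_F|\big).\tag{2.5}$$

*Proof.* By (1.1), $\mathbb P_n\{(u_F-\hat u)/(1+\hat u)\}\le0$. The integrand is at least $u_F-\hat u-C(\hat u^2+|\hat u||u_F|)$. Where $\hat u\ge-1/2$, this follows by subtraction. Elsewhere it holds because the integrand is at least $-1$ and $\hat u^2\ge1/4$. ∎

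## 3. The best rate that a sieve can give

Put $r=r_n=n^{-1/3}L^{1/6}$.

**Theorem 3.1.** *Under (C), for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \sup_S\ \Pr\big\{h(\hat F_S,F_0)\le\varepsilon r_n\big\}\le C\sqrt\varepsilon ,$$
*where the supremum is over all sieves, finite or infinite.*

Random sieves are covered by conditioning. To attain the bound, take $m=2^J$ and the Halton–Zaremba points
$$\Big(\sum_{j=1}^Jb_j2^{-j},\ \sum_{j=1}^Jb_j'2^{j-J-1}\Big),\qquad b\in\{0,1\}^J,\tag{3.1}$$
where $b_j'=b_j$ for even $j$ and $b_j'=1-b_j$ for odd $j$. As in [6], equally spaced coordinates are matched by a permutation. Here the permutation reverses the binary digits and flips every second one.

**Theorem 3.2.** *Assume (C) and $f_0\in H$. Let $S$ consist of the vertices and the points (3.1), with $m\asymp(n\log n)^{1/3}$. Then $h(\hat F_S,F_0)=O_p(r_n)$.*

*Proof.* Let $\mu$ be uniform on the points (3.1) and let $\lambda$ be Lebesgue measure. Halton and Zaremba [8] prove that their distribution functions are at $L^2$-distance $O(\sqrt{\log m}/m)$. The marginal distribution functions differ by at most $1/m$. Integration by parts therefore gives $\|\mu-\lambda\|_*\lesssim\sqrt{\log m}/m$, and hence
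$$\|f_0\mu-F_0\|_*\lesssim\|f_0\|_H\sqrt{\log m}/m .$$
Normalize $f_0\mu$ and apply Lemma 2.2. Both $\sqrt{\log m}/m$ and $\sqrt{m/n}$ are of order $r$. ∎

For Theorem 3.1 we need two lemmas. Fix a half-open square $W_0$ whose concentric triple lies in $W$. The rectangles of *shape* $(i,j)$ are the half-open rectangles obtained by cutting $W_0$ into $8^i\times8^j$ equal pieces. Let $\mathcal R_J$ consist of all rectangles with $i+j=J$. Their common area is $A_J\asymp8^{-J}$.

On an interval $I$, let $\psi_I$ take the values $1,-1,-1,1,-1,1,1,-1$ on successive eighths. This function is orthogonal to quadratics, so its primitive $\Psi_I$ vanishes outside $I$ and is orthogonal to affine functions. For $R=I\times I'$, put $\psi_R=\psi_I\otimes\psi_{I'}$ and $\Psi_R=\Psi_I\otimes\Psi_{I'}$. Taken over all shapes, each of the families $(\psi_R)$ and $(\Psi_R)$ is orthogonal in $L^2$. Moreover, $|\Psi_R|\le|R|$ and $\int\Psi_R^2\asymp|R|^3$.

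**Lemma 3.1.** *Let $\delta$ be small, $\ell=\log(1/\delta)$ and $\|u_F\|\le\delta$. If $8^{-J}\ge\delta^3$, then*
$$\Sigma_J:=\sum_{R\in\mathcal R_J}F(R)^2\lesssim\ell\,8^{-J}+\delta\sqrt\ell .$$
*The squared masses of the atoms of $F$ in $W_0$ sum to at most $C\delta/\sqrt\ell$.*

*Proof.* Let $\tau_I$ be the trapezoid equal to $1$ on $I$ and to $0$ outside its triple, and put $\tau_R=\tau_I\otimes\tau_{I'}$. Each $|I|^{1/2}\tau_I'$ has nonzero inner product with $O(1)$ such functions at any given level. If the levels differ by $j$, that product is $O(8^{-j/2})$. By Schur's test this system satisfies Bessel's inequality up to a constant, and so does its tensor square.

Since $F(R)\le\int\tau_R\,dF$ and $\int\tau_R\,dF_0\lesssim8^{-J}$, (2.1) gives
$$\Sigma_J\lesssim(J+1)8^{-J}+8^J\delta^2 .$$
This proves the claim for $J\le J_*$, where $J_*$ is the least integer with $8^{-J_*}\le\delta/\sqrt\ell$.

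For $J_*<J\le3J_*$, the shape $(j,J-j)$ refines the shape in $\mathcal R_{J_*}$ with first index $\lfloor jJ_*/J\rfloor$. Each of the latter occurs at most three times, so $\Sigma_J\le3\Sigma_{J_*}$. Finally, each squared atom is counted $J_*+1$ times in $\Sigma_{J_*}$. ∎

**Lemma 3.2.** *Let $F$ be nonrandom with $\|u_F\|\le r$. With probability tending to one, uniformly in $F$, there is a distribution $F'\le2F$, as measures, such that*
$$\mathbb P_nu_{F'}\ge c\sqrt L\,r^2,\qquad\|u_{F'}\|\le C\sqrt L\,r,\qquad\|u_{F'}-u_F\|_\infty\le1/L .$$

*Proof.* Put $N=nr^2=\sqrt L/r$, and choose $J$ with $A=A_J\asymp\sqrt L\,r$. Then $\sqrt{AL/n}\asymp\sqrt L\,r^2$.

*Step 1: a Gaussian field of large effective rank.* With independent standard normal variables $\gamma_R$, put $G=A^{-1/2}\sum_{R\in\mathcal R_J}\gamma_R\Psi_R$. Its covariance satisfies $|\Gamma(z,z')|\le A\,k(z,z')$, where $k(z,z')$ counts the rectangles of $\mathcal R_J$ containing both points. Two such rectangles are determined, up to order, by their intersection. So Lemma 3.1 gives
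$$\iint\Gamma^2\,dF\,dF\le2A^2\sum_{l=0}^J\Sigma_{J+l}\lesssim A^2L^{3/2}r=(AL)^2/N.\tag{3.2}$$

For a single shape, $\sum_R\Psi_R^2/A$ has mixed derivative $O(1)$ and $F_0$-integral at least $cA$. By (2.1), its $F$-integral is at least $cA-Cr\gtrsim A$. Thus $\int\Gamma(z,z)\,dF\gtrsim AL$. As $\Gamma(z,z)\lesssim AL$, it follows that $E\|G\|_{L^1(F)}\gtrsim\sqrt{AL}$.

Expand $G$ in the eigenvectors of its covariance operator on $L^2(F)$, and delete the terms with eigenvalue above $K_1AL/N$. By (3.2), the deleted eigenvalues sum to $O(AL/K_1)$. For a large constant $K_1$, the remaining field $G'$ therefore satisfies
$$E\sup_{|a|\le1}\int aG'\,dF\gtrsim\sqrt{AL},\qquad\sup_{|a|\le1}\operatorname{var}\int aG'\,dF\le K_1AL/N.\tag{3.3}$$

*Step 2: restriction to small perturbations.* Let $\tau=K_2\sqrt L\,r=K_2L/N$ and
$$\mathcal A=\{a:\ |a|\le1,\ \|q_{aF}\|\le\tau,\ \|q_{aF}\|_\infty\le1/L\}.$$
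By (2.3), the map $a\mapsto q_{aF}$ from $L^2(F)$ to $L^2(P)$ is within Hilbert–Schmidt distance $Ck^{-1/2}\log k$ of a map of rank $4k$. Its $k$th singular value is therefore $O(k^{-1}\log(k+1))$. Comparing volumes in the first $O(L/\tau)$ singular directions, we can cover the image of the unit ball by $\exp(CL/\tau)$ balls of radius $\tau$.

Also, $O(L^2)$ quadrants form a $c/L$-net for all quadrants in $L^1(F)$. Discretizing $\int_Qa\,dF$ on this net covers $\{q_{aF}:|a|\le1\}$ by $\exp(CL^3)$ balls of radius $1/L$ in the supremum norm.

Intersect the two covers. We find that $\{|a|\le1\}$ is covered by $\exp(CN/K_2+CL^3)$ sets $a_j+2\mathcal A$ with $|a_j|\le1$. By (3.3) and the Gaussian maximal inequality,
$$c\sqrt{AL}\le C\sqrt{K_1AL\,(1/K_2+L^3/N)}+2E\sup_{a\in\mathcal A}\int aG'\,dF .$$
For a large constant $K_2$, the last expectation is thus $\gtrsim\sqrt{AL}$.

*Step 3: return to the data.* Let $B$ be the centered Gaussian element of $L^2(F)$ with the covariance of $\xi(z)=\sqrt n(\mathbb P_n-P)q_z$. Write $\bar a=\int a\,dF=Pq_{aF}$, so that $|\bar a|\le\tau$ on $\mathcal A$. Since $\Psi_R(z)=\int_{t\ge z}\psi_R(t)\,dt$, Bessel's inequality gives
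$$\operatorname{var}\int aG'\,dF\le\int_W\Big(\int_{z\le t}a\,dF\Big)^2dt\lesssim\|q_{aF}\|^2=\operatorname{var}\int aB\,dF+\bar a^2 .$$
By the Sudakov–Fernique inequality, $\sup_{\mathcal A}\int aB\,dF$ has mean at least $c\sqrt{AL}-\tau$. Its variance is at most $\tau^2=o(AL)$.

We now use Zhai's theorem [20]. A normalized sum of $n$ centered i.i.d. vectors in $\mathbb R^d$, bounded in norm by $\beta$, is within quadratic Wasserstein distance $5\beta\sqrt{d/n}\,(1+\log n)$ of the normal law with the same covariance. Apply this to the first $d=\lceil\sqrt n\rceil$ principal components of $\xi$, with $\beta=O(1)$. By Step 2, the other components have total variance $O(L^2/\sqrt n)$.

So $\xi$ and $B$ can be coupled with $E\|\xi-B\|_{L^2(F)}\lesssim Ln^{-1/4}=o(\sqrt{AL})$. With probability tending to one, some $a\in\mathcal A$ therefore has $(\mathbb P_n-P)q_{aF}\gtrsim\sqrt L\,r^2$.

Put $dF'=\{1+(a-\bar a)/2\}\,dF$. Then $u_{F'}-u_F=\{q_{aF}-\bar a(1+u_F)\}/2$. Since $\mathbb P_nu_F=O_p(r/\sqrt n)$, all three assertions follow. ∎

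*Proof of Theorem 3.1.* It suffices to bound $\Pr\{\|\hat u\|\le\varepsilon r\}$ for $\varepsilon<1$. We may assume that some nonrandom $F\in\mathcal F(S)$ has $\|u_F\|\le r$, since otherwise the event is empty. Lemma 3.2 supplies $F'\in\mathcal F(S)$. With $v=u_{F'}-u_F$ we have $|v|\le1/L$, and hence
$$|\hat u||u_{F'}|\le2\hat u^2+u_F^2+\min(|\hat u|,1/L)\,|v| .$$
By (2.5), with probability tending to one,
$$\sqrt L\,r^2\lesssim|\mathbb P_n\hat u|+\mathbb P_n\hat u^2+\mathbb P_nu_F^2+\big\{\mathbb P_n\min(\hat u^2,L^{-2})\big\}^{1/2}\big\{\mathbb P_nv^2\big\}^{1/2}.\tag{3.4}$$

Apply Lemma 2.1 to the class of all distributions. At $\delta=\varepsilon r$ its bound is $O(\sqrt{\varepsilon L}\,r^2)$, and at $\delta=C\sqrt L\,r$ it is $O(Lr^2)$. So on $\{\|\hat u\|\le\varepsilon r\}$ the quantities in (3.4) are dominated by variables with the following means:

- $O(\sqrt{\varepsilon L}\,r^2+r^2)$ for the first three terms;
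- $\varepsilon^2r^2+O(r^2/\sqrt L)$ for $\mathbb P_n\min(\hat u^2,L^{-2})$, since the Lipschitz constant is $2/L$;
- $O(Lr^2)$ for $\mathbb P_nv^2\le2\mathbb P_nu_{F'}^2+2\mathbb P_nu_F^2$.

By the Cauchy–Schwarz inequality, the right side of (3.4) is dominated on this event by a variable with mean at most $\{C\sqrt\varepsilon+o(1)\}\sqrt L\,r^2$. Markov's inequality completes the proof. ∎

## 4. The randomly scattered sieve

Let $S_m$ consist of the vertices and $m$ independent uniform points $Z_1,\dots,Z_m$. We say that a random sequence has *exact order* $t_n$ if its ratio to $t_n$ and the reciprocal of that ratio are both $O_p(1)$.

**Theorem 4.1.** *Assume (C), $m\to\infty$ and $m\le n$. Then $h(\hat F_{S_m},F_0)$ has exact order*
$$\frac{\log m}{m}+\Big(\frac{\log n}{n}\Big)^{1/3}\Big\{\log\Big(2+\frac{m}{n^{1/3}(\log n)^{2/3}}\Big)\Big\}^{1/6}.$$
*In particular, the best order is $(n^{-1}\log n)^{1/3}$, and it is attained if and only if $m\asymp n^{1/3}(\log n)^{2/3}$.*

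The first term comes from quadrature with random nodes. Bounds of order $m^{-1}\log^2m$ with signed weights are in [10], and positive weights are studied in [9] and [15]. We need the following two statements, which are proved in the Appendix.

**Lemma 4.1.** *Let $f\ge\kappa>0$ be a probability density on the square. There are weights $0\le w_i\le2f(Z_i)/m$ with*
$$E\Big\|\sum_iw_i\delta_{Z_i}-f\Big\|_*\le C_\kappa\|f\|_8^4\,\frac{\log m}m .$$

**Lemma 4.2.** *Under (C),*
$$\lim_{\varepsilon\downarrow0}\limsup_{m\to\infty}\Pr\Big\{\min_{F\in\mathcal F(S_m)}\|u_F\|\le\varepsilon\frac{\log m}m\Big\}=0 .$$

*Proof of Theorem 4.1.* The upper bound follows from Lemma 4.1 with $f=f_0$ and Lemma 2.2, applied conditionally on the sieve. If $m/m_n$ is bounded, the lower bound is Lemma 4.2. Passing to subsequences, we may therefore assume that $s\to\infty$ in (2.4), and we must bound the error from below by a multiple of $\rho$.

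It suffices to find, with probability tending to one, an $F'\in\mathcal F(S_m)$ with
$$\mathbb P_nu_{F'}\ge c\rho^2,\qquad\|u_{F'}\|\le C\rho.\tag{4.1}$$
Indeed, on $\{\|\hat u\|\le\varepsilon\rho\}$, Lemma 2.1 and the Cauchy–Schwarz inequality then dominate the right side of (2.5) by a variable with mean $O(\varepsilon^{1/4}\rho^2)$.

*A density that follows the noise.* We use a Riesz product, as in Halász [7] and Temlyakov [18], with an amplitude adapted to the size of the sieve. Choose $J$ with $A=A_J\asymp\rho/\sqrt s$, and put $\alpha^2=\gamma s/L$ for a small constant $\gamma$. Let
$$Y_R=\mathbb P_nq_{\psi_R},\qquad\text{where}\quad q_{\psi_R}=\pm\Psi_R(T)/F_0(Q).$$
The variable $Y_R$ is centered, with variance $\asymp|R|^3/n$. For $R\in\mathcal R_J$ we also have $EY_R^4\lesssim(A^3/n)^2$, because $nA\ge1$. Hence $E|Y_R|\asymp(A^3/n)^{1/2}$ for these rectangles.

Let $g_j=\sum_R\operatorname{sign}(Y_R)\psi_R$, summed over the shape $(j,J-j)$, with $\operatorname{sign}(0)=1$. Put
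$$f=\prod_{j=0}^J(1+\alpha g_j)=1+\alpha\sum_jg_j+\alpha^2\sum_{i<j}g_ig_j\prod_{i<l<j}(1+\alpha g_l).\tag{4.2}$$
In the term $(i,j)$, only $g_j$ involves the $(j+1)$st octal digit of the first coordinate in $W_0$, and only $g_i$ involves the $(J-i+1)$st digit of the second. This term is therefore a combination of the $\psi_R$ of shape $(j,J-i)$, with coefficients at most $\alpha^22^{j-i}$ in absolute value. By the orthogonality of the $\Psi_R$,
$$\|q_{f-1}\|^2\lesssim LA^2\Big(\alpha^2+\alpha^4\sum_{l\ge1}4^l\,64^{-l}\Big)\lesssim\alpha^2LA^2\lesssim\rho^2.\tag{4.3}$$
Furthermore,
$$\mathbb P_nq_{f-1}\ge\alpha\sum_{R\in\mathcal R_J}|Y_R|-\alpha^2\sum_{l=1}^J2^l\sum_{R\in\mathcal R_{J+l}}|Y_R| .$$
The right side has mean at least $(c\alpha-C\alpha^2)L\sqrt{A/n}$, which is $\asymp\sqrt\gamma\,\rho^2$ for small $\gamma$. Changing one observation changes it by $O(\alpha LA/n)$. By the Efron–Stein inequality, its variance is $O(A)$ times its squared mean. So $\mathbb P_nq_{f-1}\gtrsim\sqrt\gamma\,\rho^2$ with probability tending to one.

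Let $F_1$ have density $f_1=f_0+(f-1)/(2M)\ge1/(2M)$. Under the uniform law on $W_0$ the $g_j$ are independent symmetric signs, so $\int f^8\le e^{32\alpha^2(J+1)}$. Fix $\gamma$ so small that also $\|f_1\|_8^4\lesssim e^{s/8}$. Then $F_1$ satisfies (4.1), but it is not carried by the sieve.

*Transfer to the sieve.* Apply Lemma 4.1 to $f_1$, conditionally on the data, and normalize. Since $L/m\lesssim\rho e^{-s}$, we obtain with probability tending to one an $F'\in\mathcal F(S_m)$ with masses at most $4f_1(Z_i)/m$ and
$$\|q_{F'-F_1}\|=O_p(\rho e^{-7s/8}).$$
Take $N=\lceil n\rho^2e^{s/2}\rceil$. As $\Pi_N$ has rank $4N$,
$$|(\mathbb P_n-P)\Pi_Nq_{F'-F_1}|\le O_p\big(\sqrt{N/n}\big)\|q_{F'-F_1}\|=o_p(\rho^2).$$

By (2.3), the process $\zeta(z)=(\mathbb P_n-P)(q_z-\Pi_Nq_z)$ has $E\zeta(z)^2\lesssim L^2/(Nn)\lesssim\rho^4e^{-s/2}$. The bound on the masses gives
$$\Big|\int\zeta\,d(F'-F_1)\Big|\le\frac4m\sum_i(f_1|\zeta|)(Z_i)+\int f_1|\zeta| .$$
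Given the data, the right side has mean at most $5\|f_1\|_2\|\zeta\|_2=o_p(\rho^2)$. Hence $\mathbb P_n(u_{F'}-u_{F_1})=o_p(\rho^2)$, and $F'$ satisfies (4.1). ∎

**Remark 4.1.** If only (C) is assumed, with $M>1$, the random sieve with $m\asymp m_n$ attains the minimax rate. Its upper bound is uniform in $f_0$.

For the lower bound, follow [7] and take the densities $1+c\operatorname{Im}\prod_j(1+\mathrm i\alpha g_j)$, with $\alpha^2=1/(J+1)$ and arbitrary signs in the $g_j$. They satisfy (C) for small $c$, because the product has modulus at most $\sqrt e$. The computation (4.3) bounds their $\chi^2$-divergence from the uniform model by $CA^2$ per observation. By orthogonality and the Varshamov–Gilbert lemma, $\exp(cL/A)$ of them are at mutual distance $\gtrsim A$. Fano's lemma then applies, with $A$ a small multiple of $(L/n)^{1/3}$.

## 5. Concluding remarks

The sieve was introduced to save computing time, but it also regularizes. Reducing a random sieve from $n^{2/3}$ to $n^{1/3}(\log n)^{2/3}$ points improves the rate by a factor $(\log n)^{1/6}$. For smooth densities, passing to the still smaller set (3.1) gains the same factor again. No further gain is possible, so no sieve gives the global rate $n^{-1/3}$.

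Our results concern global error and do not decide the pointwise questions raised in [6]. Condition (C) keeps the observation times away from the boundary, where quadrant probabilities vanish, so it excludes the uniform observation distribution simulated there. Theorem 4.1 is proved for independent points; for randomly permuted coordinates we have only the general bounds of Theorem 3.1 and Lemma 2.2.

## 6. Appendix

Below, $\omega_1,\omega_2,\dots$ are independent symmetric signs.

**Proof of Lemma 2.1.** By symmetrization and contraction, it suffices to bound $E\sup|R_nu_F|$, where $R_nv=n^{-1}\sum_i\omega_iv(O_i)$. On a ball of radius $\delta$ in a $d$-dimensional space this is at most $\delta\sqrt{d/n}$, which gives the first bound.

For the second, take $N=\lceil L\sqrt s/\min(\delta,\rho)\rceil$ and $N'=\lceil\sqrt n\rceil$. Then $m_n\lesssim N\lesssim n^{1/3}L^{3/2}$ and $\delta\sqrt{N/n}\lesssim\rho^{3/2}\delta^{1/2}+\rho\delta$. Write
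$$u_F=\Pi_Nu_F+v_F+(u_F-\Pi_{N'}u_F),\qquad v_F=(\Pi_{N'}-\Pi_N)u_F .$$
The first term contributes $O(\delta\sqrt{N/n})$. The last is a convex combination of at most $m+4$ fixed functions. By (2.3) and Bernstein's maximal inequality, it contributes $O(L^{3/2}n^{-3/4})$, which is negligible.

For the middle term we use Maurey's sampling argument, as in the entropy bounds for convex hulls in [2]; see [1] for the entropy of the class of all distribution functions. The function $v_F$ is a convex combination of the functions $(\Pi_{N'}-\Pi_N)(q_z-1)$, $z\in S$, each of norm $O(L/\sqrt N)$. Let $\mathcal V$ be the set of averages of $k=\lceil N/s\rceil$ of these, with repetition allowed. Then
$$\log|\mathcal V|\le k\log\{e(m+4+k)/k\}\lesssim N.$$
Since $\|v\|_\infty\lesssim\sqrt{N'}\|v\|$ on $\mathcal V$ and $NN'\lesssim n$, Bernstein's inequality shows that $D=\max_{v\in\mathcal V\setminus\{0\}}|R_nv|/\|v\|$ has mean $O(\sqrt{N/n})$.

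Drawing $k$ points from $F$ gives a random element of $\mathcal V$ with mean $v_F$ and mean squared deviation $O(L^2/(Nk))$. Averaging over this draw,
$$|R_nv_F|\le D\big(\|v_F\|+CL/\sqrt{Nk}\big)\lesssim D\delta .$$

For the class of all distributions, round each hidden point to the grid of mesh $1/n$. This changes $q_z$ only when $T$ lies in one of two grid strips. So $u_F$ changes by $O(n^{-1/2})$ in norm, and $R_nu_F$ by at most $C$ times the largest empirical mass of a strip, whose mean is $O(L/n)$. Now take $m=(n+1)^2$. ∎

**Proof of Lemma 4.1.** By the minimax theorem, the smallest error over the permitted weights is
$$\sup_{\|\varphi\|_H\le1}\Big\{\int f\varphi-\frac2m\sum_if(Z_i)\varphi_+(Z_i)\Big\}.$$
Substitute $\varphi=2\varphi_+-|\varphi|$ in the integral and symmetrize. The contraction principle remains valid with an additive term inside the supremum [14]. So the mean error is at most
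$$E\sup_{\|\varphi\|_H\le1}\Big\{\frac4m\sum_i\omega_if(Z_i)\varphi(Z_i)-\kappa\|\varphi\|_1\Big\}.\tag{6.1}$$

We claim that, for $0\le a\le1$ and $0<\theta\le1$, there is a decomposition
$$b_0:=\frac1m\sum_i\omega_ia(Z_i)\delta_{Z_i}=\beta+\nu,\qquad\|\beta\|_\infty\le\theta,\qquad E\|\nu\|_*\lesssim\|a\|_2\frac{\log m}{\theta m}.\tag{6.2}$$
Given this, split $f=\sum_{k\ge0}2^ka_k$ along the sets $\{f\le1\}$ and $\{2^{k-1}<f\le2^k\}$, $k\geq1$. Then $\|a_k\|_2\lesssim2^{-4k}\|f\|_8^4$. Apply (6.2) to $a_k$ with $\theta=\kappa4^{-k}/8$. The bounded parts are absorbed by $\kappa\|\varphi\|_1$ in (6.1), and the remainders sum to the required bound.

We prove (6.2) by iterated truncation, in the spirit of [12]. Fix an odd $C^2$ function $\Theta$ that vanishes on $[-\frac12,\frac12]$, with $0\le\Theta'\le1$, $\Theta''$ bounded and $|\Theta(x)-x|\le1$. For $j\ge1$, let $\theta_j=\theta2^{-j}$ and $N_j=\lfloor c_0\theta^2m16^{-j}\rfloor$, with $c_0$ small. Let $K_j$ be the cosine projection on the unit square indexed by $\Lambda_{N_j}$. Its kernel satisfies $K_j(x,x)\le4N_j$. Define
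$$v_j=K_jb_{j-1},\qquad b_j=\theta_j\Theta(v_j/\theta_j),$$
$$\beta=\sum_{j\ge1}(v_j-b_j),\qquad\nu=\sum_{j\ge1}(b_{j-1}-K_jb_{j-1}).$$
The sums are finite, $b_0=\beta+\nu$, and $|\beta|\le\theta$. Each $b_j$ is odd in the signs and hence centered. Put $p_0=a^2$ and $p_j(x)=\Pr\{|v_j(x)|>\theta_j/4\}$. We show that
$$E\langle b_j,\varphi\rangle^2\le\frac Cm\int\varphi^2p_j .\tag{6.3}$$

This is clear for $j=0$. For $j\ge1$, fix all signs and the first $m-1$ points, and let $v_j^-$ be computed without the last point. Let $U_j(x,z)$ and $D_j(x,z)$ be the changes in $v_j(x)$ and $b_j(x)$ when that point is inserted at $z$. Then
$$U_1(x,z)=\pm a(z)K_1(x,z)/m,\qquad U_{j+1}=K_{j+1}D_j,\qquad|D_j|\le|U_j|.$$
Let $d_j$ be the $L^2$ operator norm of the kernel $D_j$, and put $d_0=1/m$. The kernel $U_j$ has operator norm at most $d_{j-1}$, and
$$\int U_j^2\,dx\le\frac{4N_1}{m^2},\qquad\int U_j^2\,dz\le4N_jd_{j-1}^2,\qquad|U_j|\le\frac{4\sqrt{N_1N_j}}m\le\frac{\theta_j}8 .$$

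Now $D_j=\Theta'(v_j^-/\theta_j)U_j+O(U_j^2/\theta_j)$. Schur's test, applied to the remainder, gives $d_j\le(1+C2^{-j})d_{j-1}$, so $d_j\lesssim1/m$. Moreover, $D_j(x,\cdot)$ vanishes unless $|v_j^-(x)|>3\theta_j/8$, and in that case $|v_j(x)|>\theta_j/4$ for every $z$. The Efron–Stein inequality now gives
$$E\langle b_j,\varphi\rangle^2\le mE\int\langle D_j(\cdot,z),\varphi\rangle^2dz\le\frac Cm\int\varphi^2p_j,$$
which is (6.3).

By Chebyshev's inequality and (6.3) with $\varphi=K_j(x,\cdot)$,
$$\int p_j\le\frac{CN_j}{m\theta_j^2}\int p_{j-1}\le\frac1{64}\int p_{j-1}$$
for small $c_0$. Finally, (6.3) with $\varphi=e_k$ and (2.2) yield
$$E\|b_{j-1}-K_jb_{j-1}\|_*^2\lesssim\frac{64^{-j}\|a\|_2^2\log^2m}{m(N_j+1)}\lesssim4^{-j}\|a\|_2^2\frac{\log^2m}{\theta^2m^2}.$$
Summing the square roots proves (6.2). ∎

**Proof of Lemma 4.2.** Put $\ell=\log m$, and fix a smooth $\chi\ge0$, not identically zero, supported in the interior of $W_0$. We construct a random $\varphi\in H$ with
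$$\|\varphi\|_H=O_p(m/\ell),\qquad\sum_i\varphi(Z_i)^2=O_p(m/\ell^2),\qquad\int(\varphi-1)\chi f_0=o_p(1).\tag{6.4}$$

This suffices. Suppose $F\in\mathcal F(S_m)$ has $\|u_F\|\le\varepsilon\ell/m$, with $\varepsilon\le1$. By Lemma 3.1, its squared masses in $W_0$ sum to $O(\sqrt\ell/m)$. So $\int\chi\varphi\,dF=o_p(1)$, uniformly in such $F$. Then (2.1) gives $\int\chi f_0\le\varepsilon O_p(1)+o_p(1)$, an event whose limiting probability tends to zero with $\varepsilon$.

We correct $\varphi$ in stages, each using fresh randomness, an idea familiar from [11]. Write $Z_i=(x_i,y_i)$. Let $\mathcal G_a$ be generated by all the $y_i$ and the first $a$ base-4 digits of all the $x_i$. The 4-adic intervals of length $4^{-a}$ are said to have level $a$.

On such an interval $I$, let $\vartheta_I$ interpolate linearly the values $0,1,-2,1,0$ at the quarter points. It is orthogonal to affine functions, and the $\vartheta_I$ are mutually orthogonal, as are their derivatives. Put
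$$k_a=\lceil m4^{-a}/\ell\rceil,\qquad\pi_a(y)=k_a^{-1}\sum_{k=1}^{k_a}\cos(2\pi ky).$$
Call level $a$ *good* if, for every $i$, we have $\sum_j\pi_a(y_j-y_i)^2\le6\ell$, where the sum is over those $j\ne i$ for which $x_j$ shares the level-$a$ interval of $x_i$. This event belongs to $\mathcal G_a$. Given $Z_i$, the sum has independent terms in $[0,1]$ and mean at most $\ell/2$. By Chernoff's bound, a level is good with probability $1-O(m^{-4})$.

Start with $\varphi=1$ at level $a_0=\lceil\frac14\log_4m\rceil$. At level $a$, the function $\varphi$ will be $\mathcal G_a$-measurable, and affine in $x$ on each level-$a$ interval. Stop if the level is not good. Otherwise, a *step of type $b$*, where $4^b\le\ell$, is defined as follows. Let $I_i$ be the interval of level $a+b$ containing $x_i$, put $\eta=c4^b/\ell$, and set
$$\zeta_i=E\{\varphi(Z_i)\vartheta_{I_i}(x_i)\mid\mathcal G_{a+b+1}\},$$
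$$\varphi^+(x,y)=\varphi(x,y)-\eta\sum_i\zeta_i\vartheta_{I_i}(x)\pi_a(y-y_i).$$
The new level is $a+b+1$.

Given $\mathcal G_{a+b}$, the $\zeta_i$ are independent and centered, with variances at least $cE\{\varphi(Z_i)^2\mid\mathcal G_{a+b}\}$. For the variance bound, note that an affine function is determined by the four quarter averages of its product with $\vartheta_I$, as one sees by separating even and odd parts.

Let $V=\sum_i\varphi(Z_i)^2$, and define $V^+$ from $\varphi^+$ in the same way. On expanding the square, the cross terms between different indices vanish. Given $\mathcal G_a$, another point of the same level-$a$ interval falls in $I_i$ with probability $4^{-b}$. Hence, for small $c$,
$$E(V-V^+\mid\mathcal G_a)\ge\big\{2\eta-4\eta^2(1+6\ell4^{-b})\big\}\sum_iE(\zeta_i^2\mid\mathcal G_a)\ge\eta\sum_iE(\zeta_i^2\mid\mathcal G_a).$$

Set $V$ and the $\zeta_i$ equal to zero upon stopping, and write $\Delta=EV-EV^+$. Then $\Delta\ge\eta\sum_iE\zeta_i^2\gtrsim\eta EV$. While $4^a\le\sqrt m$, we also have
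$$E\|\varphi^+-\varphi\|_H^2\lesssim\eta4^{a+b}k_a\Delta\lesssim\frac{16^bm}{\ell^2}\Delta,\qquad E\|\varphi^+-\varphi\|_2^2\lesssim\frac{\eta\Delta}{4^{a+b}k_a}\lesssim\frac\Delta m.\tag{6.5}$$

For $b=b_0,\dots,\lfloor\log_4\ell\rfloor$ in turn, make $\lceil K\ell4^{-b}\rceil$ steps of type $b$. Choose the constant $K$ so that each stage divides $EV$ by at least $32$. The level rises in total by at most $2K\ell\sum_{b\ge b_0}(b+1)4^{-b}$, so a large constant $b_0$ ensures that $4^a\le\sqrt m$ throughout. The probability of stopping tends to zero.

Initially $V=m$, so at the end $EV\lesssim m/\ell^2$. The increments are orthogonal in both norms, and (6.5) gives
$$E\|\varphi-1\|_H^2\lesssim\frac{m^2}{\ell^2}\sum_{b\ge b_0}16^b32^{b_0-b}\lesssim\frac{m^2}{\ell^2},\qquad E\|\varphi-1\|_2^2\lesssim1 .$$
Lastly, $\varphi-1$ is orthogonal to every function that is constant in $x$ on the intervals of level $a_0$. Such functions approximate $\chi f_0$ in $L^2$ as $m\to\infty$. This proves (6.4). ∎

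## References

1. Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* **135**, 4009–4018.
2. Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* **60**, 871–896.
3. Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.
4. Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* **49**, 769–792.
5. Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Stat.* **7**, 364–380.
6. Groeneboom, P. (2012). The bivariate current status model. arXiv:1209.0542.
7. Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory* **2**, 79–94. Academic Press.
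8. Halton, J. H. and Zaremba, S. K. (1969). The extreme and $L^2$ discrepancies of some plane sets. *Monatsh. Math.* **73**, 316–328.
9. Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
10. Kämmerer, L., Ullrich, T. and Volkmer, T. (2019). Worst-case recovery guarantees for least squares approximation using random samples. arXiv:1911.10111.
11. Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* **56**, 223–252.
12. Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* **56**, 3491–3501.
13. Maathuis, M. H. (2005). Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data. *J. Comput. Graph. Statist.* **14**, 352–362.
14. Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4**, 839–860.
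15. Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
16. Roth, K. F. (1954). On irregularities of distribution. *Mathematika* **1**, 73–79.
17. Song, S. (2001). *Estimation with bivariate interval censored data.* Ph.D. thesis, University of Washington.
18. Temlyakov, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* **11**, 293–307.
19. Wu, Y. and Zhang, Y. (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Ann. Statist.* **40**, 1609–1636.
20. Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170**, 821–845.
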